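# The Capacity Slack Needed for Constrained Multi-Agent Path Finding on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathcal C$-MAPF, labeled agents move to their targets on a digraph while each of $m$ given vertex sets $S_i$ holds at most $k_i$ agents. The problem is PSPACE-hard. For strongly connected digraphs and arbitrary overlapping sets, we study how far the capacities must be relaxed to make it tractable. We give a deterministic polynomial-time algorithm that either proves infeasibility or returns a collision-free plan with small overload. A capacity $k$ is exceeded by $O(\sqrt{k\log m})$ when $k\ge\log m$, and by $O(\log m/\log\log m)$ when $k$ is constant. Our bound is optimal up to a constant factor for every $k\le m^{1/8}$, unless NP has randomized algorithms running in time $N^{O(\log\log N)}$. We also prove that every feasible instance has a plan of polynomial length once each capacity $k$ is raised to $2k+17$. This fails for $2k-1$, unless NP = PSPACE. Both upper bounds follow from a reduction of planning to quadratically many static placement problems and polynomially many ordinary MAPF problems.

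## I. Introduction

Multi-Agent Path Finding (MAPF) asks for a sequence of moves that brings labeled agents on a graph to their targets without collisions. In Motion Planning (MP), only one agent has a target. On undirected graphs and strongly connected digraphs, a feasible plan can be found in polynomial time [2], [16].

Motivated by fleets of automated guided vehicles, Ardizzoni, Consolini, Locatelli and Saccani [1] added constraints $(S,k)$, which allow at most $k$ agents in the vertex set $S$ at any time. They showed that the resulting problems, $\mathcal C$-MAPF and $\mathcal C$-MP, are NP-hard. They also proposed a method that fixes a set $W$ of stopping places and solves ordinary MAPF on a reduced graph with vertex set $W$. This method can lose all solutions of a feasible instance. They suggested searching for a polynomial reduction that is guaranteed to succeed on a larger class.

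We give such a reduction, and we describe its class by the amount of spare capacity. An example shows the difficulty. Suppose that $M$ agents fill a dead-end corridor, which opens onto a constrained parking area, and that the two deepest agents must trade places. The parking area is empty at the start and at the end. Yet every plan must, at some moment, park all $M$ agents there. So the endpoints say nothing about the capacity required, and a planner has to solve static packing problems that are hidden in the instance. We show that, up to a small loss of capacity, these are the only obstruction.

**Statement of contribution**

Let $m$ be the number of constraints, let $L=\ln(4m)$, and set

$$
\tau(k,m)=\begin{cases}\sqrt{kL}, & k\ge L,\\[2pt] L/\ln(eL/k), & 1\le k<L.\end{cases}
$$

The digraph is assumed to be strongly connected. The constrained sets may be disconnected and may overlap in any way. Only their capacities are relaxed: two agents never share a vertex.

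1) We give a deterministic polynomial-time algorithm for $\mathcal C$-MAPF and $\mathcal C$-MP. It either proves infeasibility or finds a plan that exceeds each capacity $k_i$ by $O(\tau(k_i,m))$ (Theorem V.1). If each vertex lies in at most $\Delta$ constrained sets, the excess can instead be made $O(\Delta\log 2k_i)$, which does not depend on the size of the graph. When all capacities are at least a large constant times $\varepsilon^{-2}L$, we obtain an exact solution of every instance that remains feasible with an $\varepsilon$ fraction of each capacity held in reserve (Corollary V.1).

2) We show that the order $\tau(k,m)$ is optimal for every $k\le m^{1/8}$, even on trees, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$ (Theorem III.1).

3) We prove that every feasible instance has a plan of polynomial length for the capacities $2k_i+17$ (Theorem IV.2). For fixed $k$, distinguishing feasibility of $\mathcal C$-MAPF at capacity $k$ from infeasibility at capacity $\kappa$ is PSPACE-complete if $k\le\kappa<2k$. It is NP-complete for every fixed $\kappa\ge 2k+17$ (Corollary IV.1).

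The main step is Theorem IV.1. It groups all possible moves into $O(|V|^2)$ classes, and assembles a plan from one unlabeled placement for each class. The placements can be chosen independently of one another, and they need not be reachable under the constraints.

**Comparison with existing literature.** With unit capacities on edges, the constraints are those of token sliding, which is PSPACE-complete [10]. Recent work treats unlabeled agents under distance constraints [22] and proves PSPACE-completeness for large agents [24]. Reference [21] studies capacities on single vertices. We know of no earlier approximation guarantee for labeled agents under general overlapping constraints. Some assumption on the digraph is necessary, since unconstrained MAPF on general digraphs is NP-hard [17].

We use the theory of unconstrained pebble motion [3], [8], [16], [23] as a black box. Describing one agent by the numbers of holes around it goes back to [18] and [3]. Undoing a move along a directed cycle appears in [2]. Reduced graphs and lifts come from [1], although we use many reduced graphs rather than one.

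For static selection problems, the ratio $O(\log m/\log\log m)$ is known [6], and matching hardness for packing with congestion is proved in [5]. Thus the static part of Theorem III.1 is essentially known for $k=1$. Our rounding step is the pipage method with a pessimistic estimator [9]. For unlabeled reconfiguration, the factor two obtained by uniting the two endpoints appears in [12], and it is optimal for set cover reconfiguration [11], [14]. The corridor example shows why that argument does not handle labeled agents.

**Notation.** We write $X-x+y$ for $(X\setminus\{x\})\cup\{y\}$. The underlying simple undirected graph of $G$ is $\bar G$. For a family $\mathcal F$ of vertex sets,

$$\mathcal F^{+c}=\{X:\ |X\setminus Y|\le c\text{ for some }Y\in\mathcal F\}.$$

## II. Problem Definition

Let $G=(V,E)$ be a digraph with $n$ vertices, and let $P$ be a set of $p\ge1$ agents, also called *pebbles*. A *configuration* is an injection $A:P\to V$. Its *support* is $A(P)$, and the other vertices are *holes*. A *move* takes one pebble along an arc to a hole, and a *plan* is a sequence of moves. We record a plan as a list of arcs, so it can be run from any configuration with the right support. On an undirected graph, every plan $f$ has a reverse $f^{-1}$.

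A plan is *within* a family $\mathcal F$ if all the supports it visits, including the first and the last, belong to $\mathcal F$.

**Definition II.1.** Let $\mathcal C$ be a family of subsets of $V$. Given configurations $A^s$ and $A^t$, **$\mathcal C$-MAPF** asks for a plan within $\mathcal C$ from $A^s$ to $A^t$. Given $A^s$, a marked pebble and a vertex $v^t$, **$\mathcal C$-MP** asks for a plan within $\mathcal C$ that brings the marked pebble to $v^t$.

We write $X^s$ and $X^t$ for the supports of $A^s$ and $A^t$. Except in Theorem IV.2, the family is given by an explicit list of $m\ge1$ constraints $(S_i,k_i)$ with integers $k_i\ge1$:

$$\mathcal C=\{X\subseteq V:\ |X\cap S_i|\le k_i\text{ for all }i\}.$$

We call $|X\cap S_i|$ the *load* of $S_i$. A *solution with loads at most $\kappa_i$* is a solution of the instance in which each $k_i$ is replaced by $\kappa_i$.

**Assumption II.1.** The digraph $G$ is strongly connected.

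We need two known facts about unconstrained motion.

**Proposition II.1.** *Let $K$ be a connected undirected graph.*

*(i) In polynomial time, one can solve a MAPF instance on $K$ or determine that it is infeasible.*

*(ii) Suppose that $K$ is not a cycle and that there are at least two holes. If a plan restores the support and takes pebble $a$ to the initial position of pebble $b$, then some plan swaps $a$ and $b$ and restores every other pebble.*

Part (i) is due to Kornhauser, Miller and Spirakis [16]. For part (ii), see [3, Theorem 4] for trees and [23, Theorems 8 and 15] for the other graphs. See also [8].

## III. Complexity of the Problem with Relaxed Capacities

We first make the corridor example precise.

**Lemma III.1.** *Given subsets $S_i$ of a set $U$ and an integer $M\ge2$, one can build a MAPF instance, and an MP instance, on a tree with $O(|U|+M)$ vertices with the following property. For any bounds $\kappa_i$, there is a solution with loads at most $\kappa_i$ if and only if some $M$-subset of $U$ has loads at most $\kappa_i$.*

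*Proof.* Join a hub $o$ to every element of $U$, and attach a path $o,c_1,\dots,c_M$. Fill $c_1,\dots,c_M$ with pebbles, and require the last two to be swapped. Given a suitable subset, move the pebbles onto it one at a time and bring them back in the required order.

Conversely, no pebble can get behind the deepest one until that one has entered $U$. When it first does so, all $M$ pebbles are in $U$.

For MP, put the marked pebble on a further vertex $c_{M+1}$, with target $o$. When it first reaches $o$, the other $M$ pebbles are in $U$. ∎

We use two standard gap reductions from a 3-SAT formula of size $N$.

- *Label Cover* [7], [20]. For every integer $c\ge2$, one can construct in time $N^{O(\log c)}$ a bipartite graph without isolated vertices, with a set of allowed label pairs on each edge. Degrees and alphabet sizes are $c^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $1/(2c^4)$ of them.
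- *Bounded 3-dimensional matching* [19]. For some constants $B$ and $\varepsilon_0>0$, one can construct in polynomial time a collection of triples on $3M$ points, with each point in at most $B$ triples. If the formula is satisfiable, there are $M$ disjoint triples. Otherwise, there are at most $(1-\varepsilon_0)M$.

Taking disjoint copies preserves both gaps.

**Theorem III.1.** *There is a constant $\delta>0$ with the following property. Let $k(m)$ be an integer function, computable in time polynomial in $m$, with $1\le k(m)\le m^{1/8}$. Consider $\mathcal C$-MAPF or $\mathcal C$-MP on trees, with $m$ constraints of capacity $k=k(m)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm distinguishes feasible instances from those having no solution with loads at most $k+\delta\tau(k,m)$.*

*Proof.* Let $M_0=N^{\lceil C\log\log N\rceil}$ for a large constant $C$, and put $m=M_0^2$. Then $k\le M_0^{1/4}$ and $L=\Theta(\log M_0)$. We construct an integer $M\in[M_0,2M_0]$, a set $U$ of size at most $M_0^{1+o(1)}$, and a distribution on subsets of $U$, called *cells*, with three properties.

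(a) If the formula is satisfiable, some $M$-subset of $U$ meets every cell in at most one element.

(b) Two independent cells intersect with probability at most $M_0^{-1+o(1)}$.

(c) If the formula is unsatisfiable, then for each $M$-subset $X$ and independent cells $T_1,\dots,T_k$,
$$\Pr\Big[\sum_j|X\cap T_j|>k+\delta\tau(k,m)\Big]\ge M_0^{-1/4}.$$

Given these, let each $S_i$ be the union of $k$ independent cells, and apply Lemma III.1. A satisfiable formula gives a feasible instance by (a). Suppose the formula is unsatisfiable. By (b), the $k$ cells are pairwise disjoint except with probability $M_0^{-1/2+o(1)}$. So a fixed $X$ gives $S_i$ a load above $k+\delta\tau$ with probability at least $\frac12M_0^{-1/4}$, independently for each $i$. The probability that some $X$ escapes all $m$ constraints is at most $2^{|U|}\exp(-\frac12M_0^{7/4})=o(1)$.

It remains to construct the cells. Let $\eta>0$ be a small constant.

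*Case $k\le\eta L$.* Take Label Cover with a parameter $2\le c\le L$ to be chosen below. For large $C$, its size is at most $M_0$. Take copies so that the number $M$ of edges lies in $[M_0,2M_0]$. An element of $U$ is an edge together with an allowed label pair. Let $D=c^{O(1)}$ bound both the degrees and the number of elements on the edges at any vertex.

To draw a cell, choose a uniform vertex $w$. Then choose uniformly a set of at most $c+1$ elements on edges at $w$ that give $w$ pairwise different labels. A satisfying labeling gives (a). Two cells can intersect only if their vertices are equal or adjacent. There are between $M/D$ and $2M$ vertices, so (b) holds.

For (c), call a vertex *bad* if the elements of $X$ give it more than $c$ labels. Suppose that fewer than $M/(2D)$ vertices are bad. Then at least $M/2$ elements of $X$ lie on edges with no bad end, and they occupy at least $M/(2c^2)$ such edges. Give each vertex a random label among those offered by $X$, if there are any. Each of these edges is satisfied with probability at least $c^{-2}$, which contradicts soundness.

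Hence a cell contains $c+1$ elements of $X$ with probability at least
$$\frac1{4D}(D+1)^{-c-1}\ge c^{-\alpha c},$$
for an absolute constant $\alpha\ge1$. Let $c$ be the largest integer with $\alpha kc\ln c\le\frac14\ln M_0$. For small $\eta$, we have $2\le c\le L$ and $kc=\Omega(\tau(k,m))$. With probability at least $M_0^{-1/4}$, the sum in (c) equals $k+kc$.

*Case $k>\eta L$.* Take copies of the matching instance so that $M\in[M_0,2M_0]$. Let $U$ be the set of triples. A cell consists of the triples through a uniform point. Properties (a) and (b) are immediate.

For (c), the variable $\xi=|X\cap T|-1$ has mean zero, and $|\xi|\le B$. Moreover, $\Pr[\xi\ne0]\ge\varepsilon_0/(3B)$. Otherwise, deleting from $X$ the triples through the points with $\xi\neq0$ would leave more than $(1-\varepsilon_0)M$ disjoint triples.

A sum $Z$ of $b$ independent copies of $\xi$ therefore has $\mathbb EZ^2=\Theta(b)$ and $\mathbb EZ^4=O(b^2)$. By Hölder's inequality, $\mathbb E\max(Z,0)=\frac12\mathbb E|Z|=\Omega(\sqrt b)$. The Paley–Zygmund inequality then gives a constant $\beta\in(0,1)$ with $\Pr[Z\ge\beta\sqrt b]\ge\beta$ for all $b\ge1$.

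Split the $k$ cells into
$$r=\min\Big\{k,\Big\lfloor\frac{\ln M_0}{4\ln(1/\beta)}\Big\rfloor\Big\}=\Omega(L)$$
blocks of size at least $k/(2r)$. With probability at least $\beta^r\ge M_0^{-1/4}$, every block has this deviation. The total excess is then at least $\beta\sqrt{kr/2}=\Omega(\tau(k,m))$. ∎

For fixed integers $1\le k\le\kappa$, let $\mathrm{Gap}(k,\kappa)$ be the following promise problem. Given a $\mathcal C$-MAPF instance with all capacities equal to $k$, decide whether it is feasible or has no solution with loads at most $\kappa$.

**Proposition III.1.** *$\mathrm{Gap}(k,\kappa)$ is NP-hard. If $\kappa<2k$, it is PSPACE-hard.*

*Proof.* For the first claim, use the Label Cover construction above with $c=\kappa+1$ and no copies. Make every possible cell a constraint of capacity $k$. There are polynomially many. If the formula is unsatisfiable, every $M$-subset has a bad vertex, and hence a load of $c+1$.

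For the second claim, let $I$ and $J$ be independent sets of size $r$ in a graph $H$. It is PSPACE-complete to decide whether $I$ can be turned into $J$, through independent sets, by replacing one vertex at a time. This is possible exactly when it can be done by single additions and deletions through independent sets of size at least $r-1$ [12], [13].

Replace each vertex of $H$ by a group of $b=k|V(H)|+1$ vertices, and let $G$ be the complete graph on all of them. For each edge of $H$, take every union of a $k$-subset of one end's group and a $k$-subset of the other's, and give it capacity $k$. Let $A^s$ fill $r-1$ groups of $I$, and let $A^t$ fill $r-1$ groups of $J$.

Inside the groups of an independent $r$-set, all constraints hold and the pebbles can be rearranged arbitrarily. Consecutive sets of a replacement sequence share $r-1$ groups, so such a sequence gives a solution.

Conversely, take a solution with loads below $2k$. Call a group *heavy* if it holds at least $k$ pebbles. The heavy groups form an independent set. Regard each move as lifting a pebble and then putting it down. At least $(r-1)b-1$ pebbles are always on the graph, and the groups that are not heavy hold at most $b-2$ of them. So at least $r-1$ groups are always heavy. The heavy groups therefore give a sequence of additions and deletions joining $I$ to $J$. ∎

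## IV. Reduction of $\mathcal C$-MAPF into Static Placement and MAPF

### A. Jumps and reduced graphs

The first lemma lets us ignore the directions of the arcs.

**Lemma IV.1.** *A plan on $\bar G$ within $\mathcal F$ can be converted in polynomial time into a plan on $G$ within $\mathcal F^{+2}$, with the same initial and final configurations.*

*Proof.* Consider a move from $u$ to $v$, made from support $X$, where only $(v,u)$ is an arc. Take a directed cycle through this arc. Call its $\ell$ vertices in $X\cup\{v\}$ *places*. Repeatedly advance along the cycle the pebble on the place preceding the empty place.

After $\ell(\ell-1)$ advances, each of the $\ell-1$ pebbles has gone around once. The last advance takes the pebble that started on $u$ from $v$ to $u$. Omitting it gives the required configuration. Throughout, at most one pebble is outside $X\cup\{v\}$. ∎

Let $x\in X$ and $y\notin X$, and take a simple path from $x$ to $y$. Let $x=x_1,\dots,x_r$ be its occupied vertices, in order. Move the pebble on $x_r$ to $y$, then the one on $x_{r-1}$ to $x_r$, and so on. We call this plan a *jump*. It changes the support to $X-x+y$, moves only pebbles on the path, and stays within $\{X\}^{+2}$. In a connected graph, jumps join any two supports of equal size.

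**Definition IV.1.** For $W\subseteq V$, the *reduced graph* $\bar G_W$ has vertex set $W$. Two vertices are adjacent if they are joined by a path of $\bar G$ with no interior vertex in $W$.

This graph is connected. Replacing each edge by its path *lifts* a plan on $\bar G_W$ to a plan on $\bar G$ within $\{W\}^{+1}$. In the same way, a plan on $\bar G_W$ lifts to $\bar G_U$ whenever $W\subseteq U$.

### B. Exchanging two pebbles

In this subsection, $p\le n-2$ and $\bar G$ is not a cycle.

**Definition IV.2.** A *junction* is a vertex of degree at least three. The *branches* at a vertex $v$ are the components of the graph with $v$ deleted. For a support $X$ containing $v$, the *profile* of $(X,v)$ lists the number of pebbles in each branch. The pair $(X,v)$ is *open* if $v$ is a junction with at least two empty neighbors. It is *free* if it has the same profile as an open pair at $v$. In that case, we also say that the pebble on $v$ is free.

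Since there are at least two holes, we have the following description.

**Observation IV.1.** *A pebble on a junction $v$ fails to be free exactly when all holes lie in one branch, and that branch contains only one neighbor of $v$.*

The next lemma concerns unconstrained motion. We apply it only inside reduced graphs.

**Lemma IV.2.** *In a connected undirected graph, let $(X,v)$ and $(Y,v)$ be open, with $|X|=|Y|$. Some plan changes the support from $X$ to $Y$ and ends with the same pebble on $v$.*

*Proof.* Pass from $X$ to $Y$ by single replacements, removing neighbors of $v$ first and adding neighbors of $v$ last. The number of occupied neighbors never exceeds the larger of its initial and final values. All intermediate pairs are therefore open, and we may assume $Y=X-x+y$.

Let $a$ be the pebble on $v$, and take a shortest path from $x$ to $y$. If it avoids $v$, jump along it. Otherwise, it has the form $x\cdots w\,v\,w'\cdots y$ and contains no other neighbor of $v$. If a third neighbor is empty, park $a$ there, jump, and bring $a$ back.

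In the remaining case, $w$ and $w'$ are the only empty neighbors. Thus $x$ is not a neighbor of $v$, and $y\ne w'$ because $(Y,v)$ is open. Let $w''$ be a third neighbor. Park $a$ on $w$ and jump along $w''\,v\,w'\cdots y$. Then park $a$ on $w'$ and jump along $x\cdots w\,v\,w''$. Finally, return $a$ to $v$. ∎

An *exchange* of $a$ and $b$ is a plan on $\bar G$ from support $X^s$ that swaps the contents of $A^s(a)$ and $A^s(b)$ and restores everything else. If a chain of exchanges links $a$ to $b$, then a product of fewer than $2p$ of them is an exchange of $a$ and $b$.

The next two lemmas turn arbitrarily long plans into exchanges, at a cost in capacity that does not grow with their length.

**Lemma IV.3.** *Let $f$ be a plan on $\bar G$ from $A^s$, within a family $\mathcal G$. Suppose that $a$ and $b$ are free at the same junction $v$, possibly at different times of $f$. Then an exchange of $a$ and $b$ within $\mathcal G^{+13}$ can be computed in time polynomial in $n$ and $|f|$.*

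*Proof.* Let $A_j$ be the configuration after $j$ moves, with support $X_j$. Let $W_j$ consist of $X_j$, the vertex $v$, three neighbors of $v$, and two holes of $X_j$. On $\bar G_{W_j}$, jumps lead from $A_j$ to a configuration $B_j$ in which $v$ is occupied and two of the three chosen neighbors are empty. Let $a_j$ be the pebble on $v$ in $B_j$.

If $A_j$ has a free pebble on $v$, we make these choices so that $a_j$ is that pebble. By freeness, there are distinct neighbors $w_1,w_2$ and distinct holes $y_1,y_2$, with $y_h$ in the branch of $w_h$. Include them in $W_j$. The vertices of $W_j$ in any one branch induce a connected subgraph of $\bar G_{W_j}$. So $w_1$ and $w_2$ can be emptied without moving the pebble on $v$. Consequently, both $a$ and $b$ occur among the $a_j$.

It suffices to exchange $a_j$ and $a_{j+1}$ whenever they differ. Put $U=W_j\cup W_{j+1}$. Apart from $X_j$, this set contains at most one vertex of $X_{j+1}$, the vertex $v$, six neighbors and four holes. Hence $|U\setminus X_j|\le12$.

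On $\bar G_U$ we can go from $B_j$ to $A_j$, then to $A_{j+1}$, and then to $B_{j+1}$. By Lemma IV.2, we can continue to the support of $B_j$ and end with $a_{j+1}$ on $v$. The whole plan restores the support of $B_j$ and takes $a_{j+1}$ to the initial position of $a_j$.

The graph $\bar G_U$ has a junction and at least two holes. By Proposition II.1(ii), the two pebbles can be swapped on $\bar G_U$ from $B_j$, and hence also from $A_j$. Proposition II.1(i) finds such a swap. Run the first $j$ moves of $f$, then the lift of this swap, and then those $j$ moves in reverse. This is an exchange of $a_j$ and $a_{j+1}$ within $\mathcal G^{+13}$. ∎

**Lemma IV.4.** *Let $g$ be a plan on $\bar G$ from $A^s$, within $\mathcal G$, that restores the support and takes $a$ to $A^s(b)$. Then an exchange of $a$ and $b$ within $\mathcal G^{+13}$ can be computed in time polynomial in $n$ and $|g|$.*

*Proof.* Assume $a\ne b$. The plan $g$ permutes $X^s$. Let $x_0=A^s(a)$, $x_1=A^s(b)$, $x_2,\dots,x_\ell=x_0$ be a cycle of this permutation, so that $\ell\le p$. Repeat $g$ indefinitely. The pairs (support, position) of $a$ form a periodic sequence. Those of $b$ form the same sequence, shifted by one copy of $g$.

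If $a$ is ever free, then both pebbles are free at the same junction during $g^\ell$, and Lemma IV.3 applies. We show that this must happen.

Suppose that $a$ is never free, and let $\Pi$ be the subgraph formed by the edges it uses. If $a$ enters a junction $v$ from $w$, it leaves a hole on $w$. By Observation IV.1, all holes are in the branch of $w$, and $w$ is the only neighbor of $v$ in that branch. So $a$ can leave $v$ only toward $w$, and can return to $v$ only from $w$. By periodicity, $vw$ is the only edge of $\Pi$ at $v$.

Thus $\Pi$ is connected and has maximum degree at most two. If it were a cycle, it would contain no junction and would be all of $\bar G$. Hence $\Pi$ is a path. Both $a$ and $b$ move only along $\Pi$, so their order on it never changes. Orient $\Pi$ so that $x_0<x_1$. After $j$ copies of $g$, the two pebbles are on $x_j$ and $x_{j+1}$. This gives $x_0<x_1<\dots<x_\ell=x_0$, a contradiction. ∎

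### C. Building a plan from static placements

For an edge $uv$ of $\bar G$, let $R_{uv}$ be the vertex set of the component of $\bar G-uv$ that contains $u$. It equals $V$ unless $uv$ is a bridge.

**Definition IV.3.** A *crossing* is a triple $(u,v,q)$, with $(u,v)\in E$, for which the family
$$\mathcal X(u,v,q)=\{X:\ |X|=p,\ u\in X,\ v\notin X,\ |X\cap R_{uv}|=q\}$$
is nonempty. A *witness* for the crossing is any member of this family. A move from $u$ to $v$ *uses* the crossing whose family contains the support before the move.

There are fewer than $n$ bridges, and $q=p$ on every other edge. So there are $O(n^2)$ crossings.

The *type* of a pair $(X,v)$ is $(v,\ast)$ if the pair is free. Otherwise, it consists of $v$ and the profile.

**Lemma IV.5.** *Let $p\le n-2$ and $X\in\mathcal X(u,v,q)$. The types of $(X,u)$ and $(X-u+v,v)$ depend only on the crossing.*

*Proof.* Suppose that $uv$ is not a bridge. The branch at $u$ containing the hole $v$ then contains a second neighbor of $u$. Either $u$ is a junction and $(X,u)$ is free, or $u$ has only one branch.

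Suppose that $uv$ is a bridge. Then $V\setminus R_{uv}$ is a branch at $u$, with $p-q$ pebbles and at least one hole. If $u$ is not a junction, or if $q=|R_{uv}|$, this determines the profile. Otherwise, two branches contain holes, and $(X,u)$ is free.

The same argument, applied to the reverse move, handles $(X-u+v,v)$. ∎

Let $X$ and $Y$ be supports, and pair the vertices of $X\setminus Y$ with those of $Y\setminus X$. An order on the pairs gives a sequence of single replacements leading from $X$ to $Y$. We call its members, including $X$ and $Y$, *intermediate sets*. They are subsets of $X\cup Y$. An *ordering rule* is a polynomial-time rule that chooses the order, given $X$, $Y$ and the pairing. Performing the replacements by jumps gives a *transfer* from $X$ to $Y$.

Suppose that some crossings have been assigned one witness each. The *anchors* are $X^s$, the set $X^t$ in the case of MAPF, and the sets $X$ and $X-u+v$ for each assigned witness $X\in\mathcal X(u,v,q)$.

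**Theorem IV.1.** *Fix a MAPF or MP instance on a strongly connected digraph, witnesses for some crossings, and an ordering rule. Let $\mathcal F$ consist of all intermediate sets that the rule can produce between two anchors. There is a polynomial-time procedure that either fails or returns a solution within $\mathcal F^{+17}$. It does not fail if the instance has a solution, of any length, that uses only crossings with witnesses.*

*Proof.* By Lemma IV.1, it suffices to find a plan on $\bar G$ within $\mathcal F^{+15}$.

*Special cases.* If $p\ge n-1$, every support lies in $\{X^s\}^{+1}$. For MAPF, use Proposition II.1(i). For MP, search over the positions of the marked pebble and of the hole, if there is one.

Suppose next that $\bar G$ is a cycle and $p\le n-2$. A solvable MAPF instance has the same cyclic order at both ends. Transfer to $X^t$, and then rotate the pebbles on the reduced graph formed by $X^t$ and one hole. For MP, rotate them on a reduced graph with $p+1$ vertices that contains $X^s\cup\{v^t\}$.

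From now on, the assumptions of Section IV-B hold. We first treat MAPF.

*A digraph of types.* For each assigned witness $X\in\mathcal X(u,v,q)$, draw an arc from the type of $(X,u)$ to the type of $(X-u+v,v)$. For every pebble $a$, search for a simple path from the type of $(X^s,A^s(a))$ to the type of $(X^t,A^t(a))$. Fail if some path is missing.

Suppose that a solution uses only crossings with witnesses, and follow $a$ along it. Another pebble always moves inside one branch at the position of $a$, so it does not change the type of $a$. By Lemma IV.5, each move of $a$ follows an arc of the digraph of types. Hence all the paths exist.

*One plan for each pebble.* Turn the path for $a$ into a plan $f_a$ from $A^s$, as follows. For each arc in turn, transfer to its witness and make the corresponding move. At the end, transfer to $X^t$. Every transfer joins anchors $X$ and $Y$ for which $(X,v)$ and $(Y,v)$ have the same type, where $v$ is the vertex of the current type on the path.

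If this type is not free, the two profiles agree. Pair vertices within branches, and jump along paths within branches. The pebble on $v$ then does not move.

If the type is free, use any pairing and any paths. The pebble on $v$ may be replaced by another one, but both are free at $v$ during $f_a$.

The plan $f_a$ lies within $\mathcal G=\mathcal F^{+2}$. Let $a'$ be the pebble that it leaves on $A^t(a)$. Applying Lemma IV.3 to each replacement gives a chain of exchanges from $a$ to $a'$, all within $\mathcal G^{+13}$.

*Combining the plans.* Let $f$ be any one of the plans $f_a$. For each $a$, let $\sigma(a)$ be the pebble that $f$ takes to $A^t(a)$. Then $\sigma$ is a permutation of $P$. The plan $f_af^{-1}$ lies within $\mathcal G$, restores $X^s$, and takes $a'$ to $A^s(\sigma(a))$. Lemma IV.4 gives an exchange of $a'$ and $\sigma(a)$.

We therefore have an exchange of $a$ and $\sigma(a)$ within $\mathcal G^{+13}=\mathcal F^{+15}$, for every $a$. Treating each cycle of $\sigma$ in turn, we use these exchanges to put every pebble $a$ on $A^s(\sigma(a))$. Running $f$ then produces $A^t$.

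For MP, we need only one path, from the initial type of the marked pebble $a$ to any type at $v^t$. Build $f_a$ without the last transfer, and let $a'$ be the pebble it leaves on $v^t$. Exchange $a$ and $a'$, and then run $f_a$.

Each path has $O(n^2)$ arcs and each transfer has $O(n^2)$ moves. Lemmas IV.3 and IV.4 are applied polynomially many times, to plans of polynomial length. ∎

**Theorem IV.2.** *Let $G$ be strongly connected and let $\mathcal C$ be any family of vertex sets. If a $\mathcal C$-MAPF or $\mathcal C$-MP instance is feasible, its goal can be reached by a plan of length $n^{O(1)}$ in which every support is covered by two members of $\mathcal C$ and 17 further vertices. For capacity constraints, this plan has loads at most $2k_i+17$.*

*Proof.* Take any solution. For each crossing it uses, choose as witness the support before one such move. All anchors then belong to $\mathcal C$. Apply Theorem IV.1 with any ordering rule. ∎

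**Corollary IV.1.** *For fixed $k$ and $\kappa$, $\mathrm{Gap}(k,\kappa)$ is PSPACE-complete if $k\le\kappa<2k$, and NP-complete if $\kappa\ge2k+17$. Unless NP = PSPACE, the bound $2k_i+17$ in Theorem IV.2 cannot be replaced by $2k_i-1$.*

*Proof.* Hardness is Proposition III.1. Feasibility is in PSPACE by Savitch's theorem. For $\kappa\ge2k+17$, the plan of Theorem IV.2 is a polynomial certificate. Short plans with loads at most $2k-1$ would likewise put $\mathrm{Gap}(k,2k-1)$ in NP. ∎

## V. Finding the Placements in Polynomial Time

It remains to compute good witnesses and a good ordering rule. The first lemma follows the method of [9].

**Lemma V.1.** *Let $V$ be partitioned into parts. Let $z\in[0,1]^V$ be rational, with an integer sum on each part and with $\sum_{v\in S_i}z_v\le k_i$ for all $i$. In polynomial time, one can find a set $X$ with the same totals on the parts and with loads at most $k_i+\lceil8\tau(k_i,m)\rceil$.*

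*Proof.* Ignore constraints with $k_i\ge |V|$. Put $d_i=\lceil8\tau(k_i,m)\rceil$ and $\theta_i=1+d_i/k_i$, and define
$$\Phi(z)=\sum_i\theta_i^{-k_i-d_i}\prod_{v\in S_i}\big(1+(\theta_i-1)z_v\big).$$
Omitting the index, each term is at most $e^{-\lambda}$, where $\lambda=(k+d)\ln(1+d/k)-d$. If $k\ge L$, then $\lambda\ge d^2/(2k+d)\ge L$. If $k<L$, put $s=\ln(eL/k)$. Then
$$\lambda\ge d\big(\ln(d/k)-1\big)\ge d\,(s-\ln s)\ge ds/2\ge L.$$
Hence $\Phi(z)<1$.

A part with one fractional coordinate has a second one. Shift mass between them. Along this line, each term of $\Phi$ is affine or a concave quadratic. So we can make one of the two coordinates integral without increasing $\Phi$. After at most $|V|$ steps, $z$ is the indicator of a set $X$. Every term of $\Phi$ is still below one, which gives the bound on the loads. ∎

The ordering rule uses recursive halving, a standard device of discrepancy theory.

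**Lemma V.2.** *There is an ordering rule with the following property. If $X$ and $Y$ have loads at most $\mu_i\ge1$, then every intermediate set has loads at most $\mu_i+O(\sqrt{\mu_iL})$. If each vertex lies in at most $\Delta\ge1$ of the sets $S_i$, another rule achieves $\mu_i+O(\Delta\log 2\mu_i)$.*

*Proof.* For each $i$ and each block $B$ of pairs, consider two counts: the pairs of $B$ that remove a vertex of $S_i$, and those that add one. Write $c(B)$ for either count. We can split $B$ into two blocks such that each of them, say $B'$, satisfies
$$|c(B')-c(B)/2|=O\big(\sqrt{c(B)L}+L\big)\tag{1}$$
for all $2m$ counts. To do so, apply Lemma V.1 to $B\times\{0,1\}$, with parts $\{b\}\times\{0,1\}$ and $z\equiv\frac12$. Use one constraint, of capacity $\max(1,\lceil c(B)/2\rceil)$, for each count and each side. The upper bounds on both sides imply the lower bounds.

Start from the block $B_0$ of all pairs, split recursively to depth $\lceil\log_2n\rceil$, and list the leaves from left to right. Inside a leaf, use any order.

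Fix $i$ and write $\mu=\mu_i$. We may assume $\mu\le n$. If $\mu\le L$, the trivial bound $2\mu$ suffices. Otherwise, let $h^\ast=\lfloor\log_2(\mu/L)\rfloor$. By (1),
$$\sqrt{c(B')}\le\sqrt{c(B)/2}+O(\sqrt L).$$
So a block at depth $h\le h^\ast$ has count $O(\mu2^{-h})$. Let $e_h$ be the largest value of $|c(B)-2^{-h}c(B_0)|$ at depth $h$. Then
$$e_h\le e_{h-1}/2+O\big(\sqrt{\mu L2^{-h}}\big),$$
and therefore $\sum_{h\le h^\ast}e_h=O(\sqrt{\mu L})$.

A prefix of the order consists of at most one block from each depth $1,\dots,h^\ast$, followed by part of a block of depth $h^\ast$. That last block has counts $O(L)$. Hence there is a $\theta\in[0,1]$, the same for both counts, such that the prefix has count $\theta c(B_0)\pm O(\sqrt{\mu L})$. The load of the corresponding intermediate set is at most
$$(1-\theta)|X\cap S_i|+\theta|Y\cap S_i|+O(\sqrt{\mu L}).$$

For the second rule, use the Beck–Fiala theorem [4]: if each element lies in at most $r$ sets, a two-coloring with discrepancy below $2r$ can be found in polynomial time. Each pair contributes to at most $2\Delta$ counts, so the error in (1) becomes at most $2\Delta$. Then $e_h\le4\Delta$ at every depth. The same prefix argument, with $h^\ast=\lceil\log_2\mu\rceil$, gives the claim. ∎

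**Theorem V.1.** *For $\mathcal C$-MAPF and $\mathcal C$-MP on strongly connected digraphs with $m$ listed constraints, a deterministic polynomial-time algorithm either correctly reports infeasibility or returns a solution with loads at most*
$$k_i+O(\tau(k_i,m)).$$
*If each vertex lies in at most $\Delta\ge1$ constrained sets, the same statement holds with loads at most $k_i+O(\Delta\log2k_i)$.*

*Proof.* The algorithm has three steps.

1. Report infeasibility if $X^s$, or $X^t$ in the case of MAPF, violates a constraint.
2. For each crossing $(u,v,q)$, search for $z\in[0,1]^V$ with
$$z_u=1,\quad z_v=0,\quad \sum_{w\in R_{uv}}z_w=q,\quad\sum_{w\in V}z_w=p,\quad\sum_{w\in S_i}z_w\le k_i\ \ \text{for all }i.$$
If there is one, round it to a witness by Lemma V.1. The parts are $\{u\}$, $\{v\}$, $R_{uv}\setminus\{u,v\}$ and the rest.
3. Run the procedure of Theorem IV.1 with the first rule of Lemma V.2. Report infeasibility if it fails.

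If the instance has a solution, every crossing used by that solution has a feasible linear program and receives a witness. So the procedure does not fail.

All anchors have loads at most $\mu_i=k_i+\lceil8\tau(k_i,m)\rceil+1$. If $k_i\ge L$, then $\mu_i=O(k_i)$, and Lemma V.2 bounds the intermediate loads by $k_i+O(\sqrt{k_iL})$. If $k_i<L$, then $k_i\le\tau(k_i,m)$, and the intermediate loads are at most $2\mu_i=O(\tau(k_i,m))$. Theorem IV.1 adds at most 17.

For the second statement, note that $\mathcal X(u,v,q)$ is the set of bases of a partition matroid. We use the algorithm of Király, Lau and Singh [15]. It takes a matroid and upper bounds on sets, with each element in at most $\Delta$ of them. In polynomial time, it either reports correctly that no basis satisfies the bounds, or finds a basis that exceeds each by less than $2\Delta$. Use it in Step 2, so that $\mu_i=k_i+2\Delta$.

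In Step 3, use the second rule of Lemma V.2. If $k_i\ge\Delta$, the excess is $O(\Delta\log2k_i)$. If $k_i<\Delta$, the intermediate loads are at most $2\mu_i=O(\Delta)$. ∎

**Corollary V.1.** *There is a constant $C$ such that the following holds for $0<\varepsilon\le\frac12$. Suppose that $G$ is strongly connected, that $k_i\ge C\varepsilon^{-2}L$ for all $i$, and that the instance remains feasible with capacities $\lfloor(1-\varepsilon)k_i\rfloor$. Then a solution satisfying all the original constraints can be found in polynomial time.*

*Proof.* Run the algorithm with the smaller capacities. They are at least $L$, so the excess is $O(\sqrt{k_iL})$. This is at most $\varepsilon k_i$ when $C$ is large. ∎

## VI. Conclusion and Future Works

On strongly connected digraphs, two amounts of slack govern $\mathcal C$-MAPF. Doubling the capacities, up to an additive constant, removes the need for long plans. An additive slack of order $\tau(k,m)$ makes planning polynomial. Under the stated complexity assumptions, the factor two is optimal, and so is the order $\tau(k,m)$ for $k\le m^{1/8}$.

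Several questions remain. We have not optimized the constant 17, and the complexity of $\mathrm{Gap}(k,\kappa)$ is undetermined for $2k\le\kappa\le2k+16$. Our plans have polynomial length, but we give no guarantee relative to the shortest plan. Finally, unit capacities that represent vehicle size cannot be relaxed in practice. For those constraints, a useful guarantee would need a geometric margin in place of spare capacity.
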